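# MENUS OF AT MOST FOUR ALTERNATIVES IDENTIFY DEMAND IN THE GENERAL RANDOM UTILITY MODEL, UNDER COMPLETENESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask what multinomial choices reveal when utility is an arbitrary function of an alternative's exogenous attributes, a taste variable of any dimension, and a shock that is i.i.d. across alternatives. If the true model satisfies a statistical completeness condition, its choice probabilities on menus of at most four alternatives determine those on almost every menu of every size. Rival models are not otherwise restricted, and the condition is itself a property of the observed probabilities. Three alternatives never suffice when the attribute set is compact and utilities have positive continuous densities that vary with the attributes.

The condition holds for logit and probit models with any continuous nonconstant subutility on a connected set, and with generic smooth subutilities of attributes and finite-dimensional tastes. Six alternatives suffice for linear mixed logit and probit models whose attributes vary in an open set and whose coefficients are bounded, one of them having a fixed sign and being bounded away from zero. Under further conditions the whole distribution of preferences is identified. With completeness, monotone utility, and continuously distributed attributes, maximum likelihood on small menus consistently estimates demand on menus of all sizes.

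## 1. INTRODUCTION

Discrete choice models are used to predict choices from menus that have not been observed, as when a product is introduced or a mode of transportation is added. Such a prediction rests partly on the data and partly on assumptions about preferences. This paper studies how many of those assumptions are needed.

In a random utility model, a consumer selects the alternative with the highest utility. We write the utility of alternative $j$ as $u(z_j,\omega,e_j)$. Here $z_j$ is a vector of observable attributes, $\omega$ is the consumer's unobservable taste, and $e_j$ is a shock drawn independently for each alternative. Since $\omega$ may be an entire utility function, no pattern of correlation across alternatives is excluded.

Early work made every part of this model parametric. Manski (1975) and Cosslett (1983) freed the distribution of the shocks. Matzkin (1988) showed that, when utility is $V(z_j)+e_j$, binary choices identify both $V$ and the distribution of the difference of the shocks, with restrictions such as homogeneity in place of functional forms. Later work allowed more alternatives and heterogeneous tastes; see Matzkin (1993), Ichimura and Thompson (1998), Lewbel (2000), Briesch, Chintagunta, and Matzkin (2010), Fox, Kim, Ryan, and Bajari (2012), Fox and Gandhi (2016), Allen and Rehbeck (2019), and Berry and Haile (2024). These results distinguish the true model from rivals that share some structure with it, such as an index, a separable term, or a special regressor. Without such structure, Chernozhukov, Fernández-Val, and Newey (2019) identify average derivatives of utility among indifferent consumers.

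In this paper, the rivals are all models of the form $u(z_j,\omega,e_j)$. We show that a little variation in the size of the menu can replace structural restrictions. If the true model is complete, in a sense close to that of Newey and Powell (2003) and Hu and Schennach (2008), then menus of two, three, and four alternatives determine demand on almost every menu of every size. For models with positive continuous densities that vary over a compact attribute set, four cannot be replaced by three. A weaker condition, completeness of order $k$, yields identification from menus of at most $2k+2$ alternatives.

The logit model gives the simplest instance. Let its subutility be continuous and nonconstant on a compact connected set. Any random utility model that obeys the logit formula on menus of at most four alternatives obeys it on almost all menus, and has the logit distribution of rankings. Some random utility model obeys it on all pairs and triples and violates it on quadruples.

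The closest earlier results concern the information in small menus. Yellott (1977) showed that the logit formula on triples forces extreme value shocks, among additive models with i.i.d. shocks. Cherapanamjeri, Daskalakis, Farina, and Mohammadpour (2025) showed that triples identify a correlated probit, among probits. For unrestricted models on $n$ alternatives, Chierichetti, Giacchini, Kumar, Panconesi, and Tomkins (2024) showed that menus of size of order $\sqrt n$ are necessary and sufficient, in the worst case, to approximate demand on all menus. We obtain a fixed menu size against unrestricted rivals by using the richness of the true model.

Our proof draws on three ideas from elsewhere. Vandermeulen and Scott (2019) showed that a finite mixture with linearly independent components is determined, among all finite mixtures, by groups of four observations from the same component. We see only one choice per consumer, and the rejected alternatives act as the repeated observations. The passage from low to high moments follows the flat extension principle of Curto and Fialkow (1996). Finally, our argument appears to require five alternatives, but the one term of that size is known by symmetry. A similar saving occurs in the characterization of quasirandom permutations by Král' and Pikhurko (2013).

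Section 2 describes the models. Section 3 states the identification results, and Section 4 gives examples of complete models. Sections 5 and 6 present an estimator and its consistency. Section 7 summarizes, and the appendices contain the proofs.

## 2. THE MODELS

**The general random utility model.** Attributes lie in a Borel set $Z\subset R^K$ that carries a probability measure $G$. A consumer facing the menu $(z_1,\dots,z_J)$ selects the alternative with the largest value of

$$U_j=u(z_j,\omega,e_j).$$

The function $u$ is real valued and jointly measurable, and $\omega$ and the $e_j$ take values in arbitrary probability spaces. The $e_j$ are i.i.d. and independent of $\omega$, and the unobservables are independent of the menu. Ties are excluded: $\Pr(U_1=U_2)=0$ when $z_1,z_2$ are independent draws from $G$.

A *model* $m$ consists of $u$ and the distributions of $\omega$ and $e_j$. The set of all models is $\mathcal M$, and the true model is $m^*$. Alternatives enter only through their attributes. Observable characteristics of the consumer can be conditioned upon and are omitted.

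The *choice probabilities* and the *ranking probabilities* of a model are

$$P_J(z_1,\dots,z_J)=\Pr(U_1>U_j,\ j=2,\dots,J),\qquad R_J(z_1,\dots,z_J)=\Pr(U_1<\dots<U_J),$$

with $P_1=1$. Equality of such functions means equality $G^J$-almost everywhere, and $\|\cdot\|_1$ and $\|\cdot\|_2$ are the norms of $L^1(G^J)$ and $L^2(G^J)$.

**The additive model.** This is the special case

$$U_j=V(z_j,\omega)+e_j,$$

where $e_j$ is real with distribution function $F$. When $\omega$ is degenerate and $J=2$, it is the binary choice model of Matzkin (1988) with a common subutility and i.i.d. shocks. When $F$ is the standard Gumbel or normal distribution, we call it a mixed logit or a mixed probit.

## 3. IDENTIFICATION

DEFINITION: *A feature of $m^*$ is identified from menus of at most $L$ alternatives if it is shared by every $m\in\mathcal M$ such that $P_J=P_J^*$ for all $J\le L$.*

**Assumptions on the attributes.**

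G.1. Every nonempty relatively open subset of $Z$ has positive $G$-probability.

G.2. For each observed size $J$, the distribution of the menu has the same null sets as $G^J$.

These two assumptions are maintained throughout. Under G.2 the data reveal $P_J^*$, although attributes may be dependent within a menu. Under G.1, continuous functions that agree almost everywhere agree everywhere.

To state the main assumption, let $H(s|z,\omega)$ be the distribution function of $u(z,\omega,e)$ for fixed $(z,\omega)$. Draw $z_1$ from $G$, and define the random function

$$X(z)=H(U_1|z,\omega).$$

We call $X$ the *state*. Its value at $z$ is the probability that a consumer who holds alternative 1 would keep it when offered a new alternative with attributes $z$. The state is unobservable. It lies in the complete separable metric space $\mathcal X=\{x\in L^1(G):0\le x\le1\}$.

For bounded measurable $f$, write $X_f=\int fX\,dG$. Let $\mathcal A_k$ be the space of polynomials of degree at most $k$ in the variables $X_f$, regarded as functions on $\mathcal X$, and let $\mathcal A=\bigcup_k\mathcal A_k$.

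**Assumptions on the true model.**

C(k). (Completeness of order $k\ge1$.) If $\varphi(X)$ is square integrable and $E[\varphi(X)q(X)]=0$ for all $q\in\mathcal A_k$, then $\varphi(X)=0$ almost surely.

S. The set $Z$ is compact. For every $\omega$, $H(\cdot|z,\omega)$ has a density $h(s|z,\omega)$ that is positive and continuous in $(s,z)$. For $\omega$ in a set of positive probability, this density is not the same for all $z$.

Assumption C(1), which we call completeness, says that every nonconstant square integrable function of the state is correlated with $X(z)$ for a nonnull set of $z$. Assumption C(k) becomes weaker as $k$ grows. It is a real restriction, and it fails when $Z$ is finite. It does not require separability, large support, or a known dimension of heterogeneity. Assumption S is used only for the negative result.

**Identification of demand.**

THEOREM 1: *Suppose that $m^*$ satisfies C(k).*

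*(i) The functions $P_J^*$, for all $J$, and the distribution of $(z_1,X)$ are identified from menus of at most $2k+2$ alternatives.*

*(ii) If $m_N\in\mathcal M$ and $\|P_J^N-P_J^*\|_1\to0$ for all $J\le2k+2$, then $\|P_J^N-P_J^*\|_1\to0$ for every $J$.*

Assumption C(k) depends only on the distribution of $X$. By (i), therefore, whether it holds is determined by $P_2^*,\dots,P_{2k+2}^*$. This is a statement about the population, and it does not provide a test with power in finite samples (compare Canay, Santos, and Shaikh (2013)).

The idea of the proof can be seen in the logit model. Suppose that $z'$ has twice the logit weight of $z$. Take any model with continuous $H$ that obeys the logit formula on all menus of at most four alternatives. Then

$$E\big[(X(z)^2-X(z'))^2\,\big|\,z_1=z\big]=P_5(z,z,z,z,z)-2P_4(z,z,z,z')+P_3(z,z',z')=\tfrac15-\tfrac25+\tfrac15=0 .$$

The first term is not observed, but it equals $1/5$ in every model. Thus two alternatives with attributes $z$ compete exactly as one with attributes $z'$ does, for almost every consumer and hence in menus of any size. Completeness supplies enough approximate relations of this kind to reduce every menu to small ones.

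The first corollary covers data in which all menus have the same size but some alternatives are very unattractive.

COROLLARY 1: *Suppose that $m^*$ satisfies C(k) and that $\operatorname{ess\,inf}_aP_2^*(a,z)=0$ for almost every $z$. If $m\in\mathcal M$ has $P_L=P_L^*$ for a single $L\ge2k+2$, then $P_J=P_J^*$ for all $J$.*

The second concerns large finite sets of alternatives.

COROLLARY 2: *Suppose that $m^*$ satisfies C(k), $Z$ is compact, and each $P_J^*$ is continuous. Let $Z$ be partitioned into $n$ cells of probability $1/n$ whose largest diameter tends to zero as $n\to\infty$, and choose one point in each cell. Take any distribution over the $n!$ rankings of these points that reproduces the true choice probabilities on subsets of at most $2k+2$ points. Then, for each fixed $J$, the average absolute error of its choice probabilities on subsets of $J$ points tends to zero.*

**Failure of identification.**

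THEOREM 2: *Suppose that $m^*$ satisfies S.*

*(i) There is a model in $\mathcal M$ with $P_2=P_2^*$, $P_3=P_3^*$, and $P_4\ne P_4^*$.*

*(ii) For any distinct $J,L\ge2$, there is a model in $\mathcal M$ with $P_J=P_J^*$ and $P_L\ne P_L^*$.*

Under C(1) and S, then, four is exactly the menu size needed. Part (ii) shows that under S the size of the observed menus must vary.

**Identification of preferences.** On a finite set of alternatives, even complete knowledge of demand may leave the distribution of rankings undetermined (Fishburn (1998)). Demand determines the distribution of each alternative's lower contour set (Falmagne (1978)), and nonuniqueness arises when chains of contour sets meet and branch (Turansick (2022)). The state plays the role of the contour set here. Each of the following assumptions on $m^*$ excludes branching.

R.1. The taste variable $\omega$ is degenerate.

R.2. The model is additive, $F$ is continuous and strictly increasing, and $\omega$ takes finitely many values.

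R.3. The model is additive, $F$ is continuous and strictly increasing, $\omega$ ranges over a compact metric space, and $V$ is continuous in $\omega$. Each difference $V(\cdot,\omega)-V(\cdot,\omega')$ is either constant almost everywhere or essentially unbounded above.

THEOREM 3: *Suppose that $m^*$ satisfies C(k) and one of R.1–R.3. Then all the ranking probabilities $R_J^*$ are identified from menus of at most $2k+2$ alternatives.*

Example 5 shows that some such assumption is needed. None of R.1–R.3 is needed if the rival is also additive.

THEOREM 4: *Let $Z$ be connected and fix $\bar z\in Z$. Let $m^*$ and $m$ be additive models whose subutilities $V^*,V$ are continuous in $z$ and whose distribution functions $F^*,F$ are continuous and strictly increasing. Suppose that $m^*$ satisfies C(k), that $V^*(\cdot,\omega)$ is nonconstant with positive probability, and that $P_J=P_J^*$ for $J\le2k+2$. Then there are $c>0$ and $d$ such that $F(cs+d)=F^*(s)$ for all $s$, and the random functions $V(\cdot,\omega)-V(\bar z,\omega)$ and $c[V^*(\cdot,\omega)-V^*(\bar z,\omega)]$ have the same distribution.*

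These results are proved in Appendix A.

## 4. EXAMPLES

Let $\chi$ be the characteristic function of $F$. Call $F$ *regular* if $\chi$ has no real zeros and $F$ extends to a bounded analytic function on a strip around the real line. The Gumbel, normal, and logistic distributions are regular. We write $z=(p,x)$, where $p$ is the first attribute. The completeness claims are proved in Appendix C.

EXAMPLE 1: *A nonparametric subutility.* Let $U_j=V(z_j)+e_j$, where $Z$ is connected, $V$ is continuous and nonconstant, and $F$ is regular. Then C(1) holds. Since R.1 also holds, menus of at most four alternatives identify the distribution of preferences. If $Z$ is compact and $F$ is Gumbel or normal, S holds too, so three alternatives are not enough. This gives the statement about logit in the introduction.

EXAMPLE 2: *Random coefficients on all attributes but one.* Let

$$U_j=V_0(p_j,x_j)+\beta'x_j+e_j,\qquad\omega=\beta .$$

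Then C(1) holds in either of the following cases.

(a) $Z$ contains the product of an interval $I$ and a nonempty open set $O$; $V_0$ is continuous, and is nonconstant in $p\in I$ for each $x\in O$; $E\exp(\delta\|\beta\|)<\infty$ for some $\delta>0$; and $F$ is regular.

(b) $G$ has a positive Lebesgue density on $Z=R^K$; $V_0(p,x)=p$; and $\chi$ has no real zeros.

Case (a) allows normal coefficients and arbitrarily small supports. Case (b) allows any distribution of $\beta$, and includes the pure characteristics model $e_j=0$.

EXAMPLE 3: *Random coefficients on all attributes.* Let $U_j=\beta'z_j+e_j$ be a mixed logit or mixed probit. Suppose that $Z$ has nonempty interior, $\beta$ is bounded, and $\beta_1$ has a fixed sign and is bounded away from zero. Then C(2) holds, whatever the distribution of $\beta$. Menus of at most six alternatives therefore identify demand. If $Z=R^K$, then R.3 holds and they identify the distribution of preferences.

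EXAMPLE 4: *Generic nonlinear heterogeneity.* Let $Z=[0,1]^K$, let $G$ have a Lebesgue density bounded away from zero, let $\omega\in\Omega=[0,1]^d$, and let $F$ be regular. For each integer $r\ge0$, there is a dense $G_\delta$ set of functions $V\in C^r(Z\times\Omega)$ for which the additive model satisfies C(1) under every distribution of $\omega$. The dimensions are unrelated: one attribute is enough for any $d$. For genericity of completeness in instrumental variable models, see Andrews (2017).

EXAMPLE 5: *Demand is identified but preferences are not.* Let $Z=[-1,1]^2$ and $U_j=p_j+x_j\cos\theta+e_j$, where $\theta$ is uniform on the circle and $F$ is Gumbel. By Example 2, C(1) holds. Consider the rival whose taste variable consists of $\theta$ and an independent fair sign, with

$$H(s|z,\theta,\pm)=F(s-p-x\cos\theta_s),\qquad\theta_s=\theta\pm s/2 .$$

This is increasing in $s$, and the rival's choice probabilities are

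$$\int E\Big[\big(1\pm\tfrac12x_1\sin\theta_s\big)F'(s-p_1-x_1\cos\theta_s)\prod_{j\ge2}F(s-p_j-x_j\cos\theta_s)\Big]ds .$$

For each $s$, $\theta_s$ is uniform and independent of the sign. The sine term thus averages to zero, and the two models have the same demand on every menu.

Their ranking probabilities differ. By the law of large numbers, a consumer's ranking of an infinite random sequence of alternatives reveals the family of functions $\{H(s|\cdot,\omega):s\in R\}$. The coefficient on $x$ is constant along this family in the true model, and it is not in the rival.

## 5. ESTIMATION

We observe $N$ i.i.d. triples $(J^i,z^i,y^i)$, where $z^i$ is a menu of size $J^i$ and $y^i$ is the alternative chosen. Let $P^m(y|z)$ be the value of $P_J$ in model $m$ when alternative $y$ of the menu $z$ is listed first. The average log-likelihood is

$$\mathcal L_N(m)=\frac1N\sum_{i=1}^N\log P^m(y^i|z^i).$$

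An unrestricted model can fit a sample of distinct alternatives perfectly. As in Matzkin (1988), we use a restriction from economic theory to prevent this. Let $W$ be the set of models in $\mathcal M$ for which $z\ge z'$ implies $u(z,\omega,e)\ge u(z',\omega,e)$. The estimator is any $\hat m_N\in W$ such that

$$\mathcal L_N(\hat m_N)\ge\sup_{m\in W}\mathcal L_N(m)-1/N .$$

Its choice probabilities $\hat P_J^N$ are defined for every $J$, including sizes absent from the sample. No smoothing parameter or number of types has to be chosen.

## 6. CONSISTENCY

**Additional assumptions.**

W.1. The true model belongs to $W$.

G.3. The measure $G$ has a Lebesgue density.

G.4. The menu size is bounded, and each of the sizes $2,\dots,2k+2$ has positive probability.

Assumptions W.1 and G.3 give consistency on the observed sizes. Assumption G.4 allows Theorem 1(ii) to carry it to the others.

THEOREM 5: *Suppose that C(k), W.1, G.3, and G.4 hold. Then, with probability one, $\|\hat P_J^N-P_J^*\|_1\to0$ for every $J$.*

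Appendix B contains the proof.

## 7. SUMMARY

We have studied identification in the class of all random utility models with exogenous menus in which alternatives are described by their attributes. When the true model is complete, menus of at most four alternatives determine demand on almost every menu. Under Assumption S, three alternatives do not. For the logit, probit, and random coefficient models of Section 4, linearity, additivity, and the form of the shock distribution are therefore not needed to identify demand, once menus of at most four or six alternatives are observed.

We have not treated endogenous attributes, rates of convergence, or computation of the estimator. We do not know whether the number six in Example 3 can be lowered.

## APPENDIX A

This appendix proves the results of Section 3. The attributes $z_1,z_2,\dots$ are independent draws from $G$, and all functions $f,f_j$ are bounded and measurable.

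LEMMA 1: *In every model,*

$$P_J(z_1,\dots,z_J)=E[X(z_2)\cdots X(z_J)\,|\,z_1,\dots,z_J],\tag{A.1}$$

$$E[X_{f_2}\cdots X_{f_J}\,|\,z_1]=\int P_J(z_1,\dots,z_J)\prod_{j=2}^Jf_j(z_j)\,dG(z_j),\tag{A.2}$$

$$E\big[f(z_1)X_f^{J-1}\big]=\frac1J\Big(\int f\,dG\Big)^J.\tag{A.3}$$

PROOF: Given the attributes, $\omega$, and $e_1$, the events $\{U_j\le U_1\}$, $j\ge2$, are independent with probabilities $X(z_j)$. Ties have probability zero, so (A.1) follows. Integrating it gives (A.2).

By (A.2), the left side of (A.3) is $E[f(z_1)\cdots f(z_J)1\{\text{alternative 1 is chosen}\}]$. This is unchanged when 1 is replaced by any other index, and the $J$ resulting quantities add up to $(\int f\,dG)^J$. Q.E.D.

Given a finite measurable partition of $Z$, let $\Pi$ be the operator that replaces a function by its $G$-average on each cell. Let $\Pi_j$ be this operator acting on the $j$th argument.

LEMMA 2: *In every model, and for every finite partition,*

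$$\|P_J-\Pi_2\cdots\Pi_JP_J\|_2\le(J-1)\,\|P_3-\Pi_2P_3\|_2^{1/2}.$$

PROOF: The $\Pi_j$ are contractions and $P_J$ is symmetric in $z_2,\dots,z_J$. By telescoping, the left side is at most $(J-1)\|(I-\Pi_2)P_J\|_2$.

Hold $z_1,z_3,\dots,z_J$ fixed, and let $E_1$ be the expectation over $(\omega,e_1)$. Put $D=X-\Pi X$ and $Y=X(z_3)\cdots X(z_J)\in[0,1]$. By (A.1), $(I-\Pi_2)P_J=E_1[D(z_2)Y]$. If $(D',Y')$ is an independent copy of $(D,Y)$ and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(G)$, then

$$\int\big(E_1[D(a)Y]\big)^2dG(a)=E_1\big[YY'\langle D,D'\rangle\big]\le\big(E_1\langle D,D'\rangle^2\big)^{1/2}=\Big(\iint\big(E_1[D(a)D(b)]\big)^2dG(a)\,dG(b)\Big)^{1/2}.$$

By (A.1) again, $E_1[D(a)D(b)]=(I-\Pi_2)(I-\Pi_3)P_3(z_1,a,b)$. Integrating over the fixed variables and using Jensen's inequality,

$$\|(I-\Pi_2)P_J\|_2^2\le\|(I-\Pi_2)(I-\Pi_3)P_3\|_2\le\|(I-\Pi_2)P_3\|_2 .$$

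Q.E.D.

PROOF OF THEOREM 1: We prove (ii) first. Let $E_N$ and $E_*$ denote expectations in $m_N$ and $m^*$. The elements of $\mathcal A$ are bounded on $\mathcal X$, so

$$\rho(\psi)=(E_*\psi^2)^{1/2}+\limsup_N\,(E_N\psi^2)^{1/2}$$

is a finite seminorm on $\mathcal A$. Let $\mathcal C$ be the closure of $\mathcal A_k$ in $\mathcal A$ under $\rho$. It is a linear subspace.

*Step 1: $\mathcal A_{k+1}\subset\mathcal C$.* Let $1\le f\le2$ and $q\in\mathcal A_k$. By (A.3), in every model,

$$E\big[f(z_1)(X_f^{k+1}-q)^2\big]=\frac{(\int f\,dG)^{2k+3}}{2k+3}+E\big[f(z_1)(q^2-2qX_f^{k+1})\big].$$

The polynomial in the last term has degree at most $2k+1$. By (A.2), that term involves only $P_1,\dots,P_{2k+2}$, and its value in $m_N$ converges to its value in $m^*$. The left side therefore converges too. Since $1\le f\le2$,

$$\limsup_NE_N(X_f^{k+1}-q)^2\le2E_*(X_f^{k+1}-q)^2 .$$

By C(k), $\mathcal A_k$ is dense among the square integrable functions of $X$ in the true model. The right side can thus be made arbitrarily small, and $X_f^{k+1}\in\mathcal C$.

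Now let $f$ be any bounded function. For all small $t$, the function $3/2+tf$ takes values in $[1,2]$, so $(X_{3/2}+tX_f)^{k+1}\in\mathcal C$. The coefficients of this polynomial in $t$ then belong to $\mathcal C$, and the leading one is $X_f^{k+1}$. By polarization, these powers span all monomials of degree $k+1$.

*Step 2: $\mathcal C=\mathcal A$.* We have $\rho(X_f\psi)\le\sup|f|\,\rho(\psi)$, and $X_f\mathcal A_k\subset\mathcal A_{k+1}\subset\mathcal C$. Hence $X_f\mathcal C\subset\mathcal C$ for every $f$. As $\mathcal C$ contains the constants, it contains every polynomial.

*Step 3: convergence of conditional moments.* For $\psi\in\mathcal A$, let $\delta_N(\psi)=\|E_N[\psi|z_1]-E_*[\psi|z_1]\|_1$. If $q\in\mathcal A_k$, then $\delta_N(q)\to0$ by (A.2). Consequently $\limsup_N\delta_N(\psi)\le\rho(\psi-q)$ for every $q\in\mathcal A_k$. By Step 2,

$$\delta_N(\psi)\to0\quad\text{for all }\psi\in\mathcal A.\tag{A.4}$$

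*Step 4: convergence of $P_J^N$.* Fix a finite partition. When $z_2,\dots,z_J$ lie in given cells of positive probability, (A.2) shows that $\Pi_2\cdots\Pi_JP_J=E[\psi|z_1]$, for a monomial $\psi$ that depends only on those cells. By (A.4), $\Pi_2\cdots\Pi_JP_J^N\to\Pi_2\cdots\Pi_JP_J^*$ in $L^1$. Also $P_3^N\to P_3^*$ in $L^2$, because these functions are uniformly bounded. Lemma 2, applied to $m_N$ and to $m^*$, gives

$$\limsup_N\|P_J^N-P_J^*\|_1\le2(J-1)\|P_3^*-\Pi_2P_3^*\|_2^{1/2}.$$

Along an increasing sequence of partitions that generates the Borel sets, the right side tends to zero by martingale convergence. This proves (ii).

For (i), take $m_N=m$ for all $N$. Then $P_J=P_J^*$ for all $J$. By (A.4), $E[f(z_1)\psi(X)]$ is the same in both models for all $f$ and all $\psi\in\mathcal A$. The variables $X_f$ are bounded and generate the Borel sets of $\mathcal X$, so these moments determine the distribution of $(z_1,X)$. Q.E.D.

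PROOF OF COROLLARY 1: Let $z=(z_1,\dots,z_{L-1})$. A consumer who leaves alternative 1 when $a$ is added must choose $a$. In every model, therefore, almost everywhere,

$$0\le P_{L-1}(z)-P_L(z,a)\le P_L(a,z).$$

If $P_L=P_L^*$, it follows that $|P_{L-1}(z)-P_{L-1}^*(z)|\le P_L^*(a,z)\le P_2^*(a,z_1)$. Taking the essential infimum over $a$ gives $P_{L-1}=P_{L-1}^*$. Repeat the argument for the smaller sizes and apply Theorem 1. Q.E.D.

PROOF OF COROLLARY 2: Define a model $m_n$ in which $\omega$ is the random ranking, $e$ is uniform on $(0,1)$, and $u(z,\omega,e)$ is $e$ plus the rank, counted from the bottom, of the point in the cell of $z$. Two of $z_1,\dots,z_J$ share a cell with probability at most $J^2/n$, and $P_J^*$ is uniformly continuous. Hence $\|P_J^n-P_J^*\|_1$ differs from the average error in the statement by a quantity that tends to zero. The average error is zero for $J\le2k+2$, so Theorem 1(ii) applies. Q.E.D.

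PROOF OF THEOREM 2: In both parts we choose a set $\Omega_0$ of tastes with positive probability. Each $\omega\in\Omega_0$ is replaced by two equally likely types with distribution functions $H^+$ and $H^-$. This defines a model, because utilities can be generated by applying quantile functions to uniform shocks.

The perturbations use a number $\varepsilon>0$ and a compactly supported $C^1$ function $b$. After choosing $b$ and $\Omega_0$, we shrink $\Omega_0$, keeping its probability positive, so that $h$ is bounded away from zero on $\operatorname{supp}b\times Z\times\Omega_0$. For small $\varepsilon$, the functions $H^\pm$ below are then distribution functions with positive continuous densities. By Scheffé's lemma, the choice probabilities of both models are continuous. By G.1, it suffices to make them differ at one menu.

We suppress $\omega$ and write $H_z,h_z$ for $H(\cdot|z,\omega),h(\cdot|z,\omega)$. A subscript $j$ stands for $z_j$. The choice probability of a given type is $\int H_2\cdots H_J\,dH_1$.

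*Part (i).* Put

$$H_z^\pm(s)=H_z(s)\pm\varepsilon\,b(s)\,w_z,\qquad w_z=\int b^2\,dH_z .$$

Averaging over the sign removes the odd powers of $\varepsilon$. Integration by parts gives $\int H_z\,bb'\,ds=-w_z/2$. The change in the type's $P_2$ is $\varepsilon^2w_1w_2\int bb'\,ds=0$. The change in its $P_3$ is

$$\varepsilon^2\Big[w_2w_3\int b^2dH_1+w_1w_2\int H_3bb'\,ds+w_1w_3\int H_2bb'\,ds\Big]=\varepsilon^2w_1w_2w_3\big(1-\tfrac12-\tfrac12\big)=0 .$$

At the menu $(a,z,z,z)$, the term in $\varepsilon^4$ is a multiple of $\int b^3b'\,ds=0$. The change in $P_4$ is therefore $3\varepsilon^2w_z\Delta$, where

$$\begin{aligned}\Delta&=w_z\int b^2H_z\,dH_a-w_a\int b^2H_z\,dH_z\\&=\tfrac12\iint b(s)^2b(t)^2\,[H_z(s)-H_z(t)]\,[h_a(s)h_z(t)-h_a(t)h_z(s)]\,ds\,dt .\end{aligned}$$

The product of the two brackets is continuous and symmetric in $(s,t)$, and it vanishes when $s=t$. If $h_a\ne h_z$, these densities are not proportional, so the product is nonzero at some $(s_0,t_0)$. Concentrating $b^2$ equally near $s_0$ and $t_0$ gives $\Delta\ne0$.

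The quantity $\Delta$ is continuous in $(a,z)$ and in $b$ under the supremum norm. We may thus take $(a,z,b)$ from a fixed countable set. By S, there is then one triple for which $\Delta$ has the same strict sign on a set $\Omega_0$ of positive probability. With this choice $P_4(a,z,z,z)$ changes.

*Part (ii).* Put $H_z^\pm=(1\pm\varepsilon b)^{1/J}H_z$, and let

$$\kappa_n=\tfrac12\big[(1+\varepsilon b)^{n/J}+(1-\varepsilon b)^{n/J}\big]-1 .$$

The change in the type's $P_n$ is

$$\int\kappa_nH_2\cdots H_n\,dH_1+\frac1n\int H_1\cdots H_n\,d\kappa_n .$$

It vanishes for $n=J$, since $\kappa_J=0$. For $n=L$ and the menu $(a,z,\dots,z)$, integration by parts turns it into

$$\frac{L-1}L\int\kappa_LH_z^{L-2}\,(H_zh_a-H_ah_z)\,ds .$$

By strict convexity or concavity of $t^{L/J}$, the function $\kappa_L$ has one strict sign wherever $b\ne0$. If $H_a\ne H_z$, then $H_a/H_z$ is not constant, so $H_zh_a-H_ah_z$ has a strict sign on some interval with rational endpoints. As before, one pair $(a,z)$, one interval, and one sign serve for a set $\Omega_0$ of positive probability. Any nonzero $b$ supported in that interval changes $P_L$. Q.E.D.

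PROOF OF THEOREM 3: Call $x:[0,1]\to\mathcal X$ a *path* if it is increasing and $\int x(t)\,dG=t$ for all $t$. Then $\|x(t)-x(t')\|_1=|t-t'|$. Under uniform convergence the paths form a complete separable metric space.

Take any model. Since there are no ties, $Q_\omega(s)=\int H(s|z,\omega)\,dG(z)$ is continuous for almost every $\omega$. The formula

$$x_\omega(Q_\omega(s))=H(s|\cdot,\omega),\qquad s\in[-\infty,\infty],$$

therefore defines a random path. Let $T_j=Q_\omega(U_j)$. Given $\omega$, the pairs $(z_j,T_j)$ are i.i.d., $T_j$ is uniform, and

$$E[f(z_j)1\{T_j\le t\}\,|\,\omega]=\int f\,x_\omega(t)\,dG.$$

The $T_j$ are almost surely ordered as the $U_j$ are. Hence the distribution of $x_\omega$ determines the ranking probabilities.

Next, $X=x_\omega(T_1)$, where $T_1=\int X\,dG$ is uniform and independent of $\omega$. The distribution of $X$ thus determines that of $x_\omega(t)$ for almost every $t$, and by continuity for every $t$. For the same reason, if $X$ lies almost surely in a closed set $\mathcal S$, so does the whole path $x_\omega$.

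By Theorem 1, the distribution of $X$ is identified. It now suffices to find a closed set $\mathcal S$, containing the true $X$ almost surely, such that a path in $\mathcal S$ is determined by its value at $1/2$. Indeed, evaluation at $1/2$ is then a continuous injection on the closed set of paths in $\mathcal S$. It has a Borel inverse on its image, by the Lusin–Souslin theorem. The distribution of $x_\omega(1/2)$ therefore determines that of $x_\omega$.

Under R.1, let $\mathcal S$ be the range of the single true path. It has one point with integral $t$ for each $t$, so it contains only one path.

Under R.2 or R.3, let $\mathcal S_\omega=\{F(s-V(\cdot,\omega)):s\in[-\infty,\infty]\}$ and $\mathcal S=\bigcup_\omega\mathcal S_\omega$. These sets are continuous images of compact sets, and each $\mathcal S_\omega$ contains exactly one path. If $\mathcal S_\omega$ and $\mathcal S_{\omega'}$ share a point other than the constants 0 and 1, then $V(\cdot,\omega)-V(\cdot,\omega')$ is constant almost everywhere and the two sets coincide. It remains to show that a path in $\mathcal S$ stays in one $\mathcal S_\omega$.

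Under R.2, this follows because $(0,1)$ is connected and there are finitely many closed sets $\mathcal S_\omega$. Under R.3, two interior points of a path satisfy $F(s-V(\cdot,\omega))\le F(s'-V(\cdot,\omega'))$ with $s,s'$ finite. Then $V(\cdot,\omega')-V(\cdot,\omega)\le s'-s$ almost everywhere. This difference must be constant, and $\mathcal S_\omega=\mathcal S_{\omega'}$. Q.E.D.

PROOF OF THEOREM 4: In both models $X$ is a continuous function. By G.1, its values are limits of its averages over shrinking balls. Theorem 1 therefore implies that $(X(z_1),X(z_2))$ has the same distribution in the two models.

Let $T=F^{-1}\circ F^*$, an increasing homeomorphism of $R$. Let $\Delta=V(z_1,\omega)-V(z_2,\omega)$, and define $\Delta^*$ in the same way. Applying $F^{-1}$ to both coordinates, we see that $(T(e_1),T(e_1+\Delta^*))$ in $m^*$ has the distribution of $(e_1,e_1+\Delta)$ in $m$.

In each model the subutility difference is independent of $e_1$. So for $F^*$-almost every $s$, and by continuity for all $s$, the increasing continuous map $\delta\mapsto T(s+\delta)-T(s)$ carries the distribution of $\Delta^*$ to that of $\Delta$. It carries each lower quantile of $\Delta^*$ to the corresponding quantile of $\Delta$. These quantiles are dense in the support of $\Delta^*$. Hence $T(s+\delta)-T(s)$ does not depend on $s$ when $\delta$ is in that support.

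By G.1 and continuity, for almost every $\omega$ the support contains $V^*(a,\omega)-V^*(z,\omega)$ for all $a,z\in Z$. Since $Z$ is connected, it contains a nondegenerate interval. The numbers $\delta$ for which $T(s+\delta)-T(s)$ is constant in $s$ form an additive group, which must then be $R$. Thus $T-T(0)$ is additive and continuous, and $T(s)=cs+d$ with $c>0$.

Finally, the random function $F^{-1}(X(\bar z))-F^{-1}(X(\cdot))$ has the same distribution in both models. It equals $V(\cdot,\omega)-V(\bar z,\omega)$ in $m$ and $c[V^*(\cdot,\omega)-V^*(\bar z,\omega)]$ in $m^*$. Q.E.D.

## APPENDIX B

The argument for the observed sizes is the standard one for likelihoods over convex classes; see van de Geer (1993). We use the following law of large numbers (van der Vaart and Wellner (1996, Theorem 2.4.1)). If, for every $\varepsilon>0$, a class of functions is covered by finitely many brackets of $L^1$ width at most $\varepsilon$, then sample means converge to expectations almost surely, uniformly over the class.

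PROOF OF THEOREM 5: Fix $J$ and $y$, and let $d=KJ$. After the signs of the other alternatives' attributes are reversed, $P^m(y|\cdot)$ is increasing for every $m\in W$. It extends to an increasing function from $R^d$ to $[0,1]$.

Divide a large cube into $n^d$ equal cells. On each cell, bound the function by its values at the lowest and highest corners, rounded down and up to multiples of $1/n$. Outside the cube, bound it by 0 and 1. This produces finitely many brackets. The differences between corner values telescope along diagonals, so the average width on the cube is at most $(d+2)/n$. The menu distribution has a Lebesgue density, by G.2 and G.3. The expected width can therefore be made arbitrarily small.

Let $\ell_m=(P^m-P^*)/(P^m+P^*)$, with $0/0=0$. Where $P^*>0$, this is an increasing function of $P^m$ with derivative at most $2/P^*$. The outcome $y$ has probability $P^*(y|z)$, so the brackets above yield brackets for $\{\ell_m:m\in W\}$ of arbitrarily small $L^1$ width under the distribution of the data. The law of large numbers thus holds uniformly over this class. Since $\sum_y(P^m-P^*)=0$ almost everywhere,

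$$E\,\ell_m=-\frac12E\sum_y\frac{(P^m-P^*)^2}{P^m+P^*}\le-\frac14E\sum_y(P^m-P^*)^2 .\tag{B.1}$$

The equal mixture of $\hat m_N$ and $m^*$ belongs to $W$, because the choice between them can be included in $\omega$. By the definition of $\hat m_N$,

$$-\frac1N\le\frac1N\sum_i\log\big(1+\ell_{\hat m_N}(y^i,z^i)\big)\le\frac1N\sum_i\ell_{\hat m_N}(y^i,z^i).$$

Together with (B.1) and the uniform law of large numbers, this shows that, with probability one, $\hat P_J^N\to P_J^*$ in measure under the menu distribution, for each observed size. By G.2 and boundedness, the convergence holds in $L^1(G^J)$. By G.4, Theorem 1(ii) applies to each such realization of the sequence $\hat m_N$. Q.E.D.

## APPENDIX C

This appendix verifies completeness in Examples 1–4.

LEMMA 3: *Let $\mu$ be a finite signed measure on $R$ and let $M(v)=\int F(s-v)\,d\mu(s)$. Then $\mu=0$ if either (a) $F$ is regular and $M$ is constant on a nondegenerate interval, or (b) $\chi$ has no real zeros and $M=0$ almost everywhere.*

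PROOF: In case (a), $M$ is analytic and tends to zero as $v\to\infty$, so $M=0$ everywhere. In either case, $M(v)$ is the mass given to $[v,\infty)$ by the convolution of $\mu$ with the distribution of $-e$. This convolution is therefore zero. Its Fourier transform is $\hat\mu(\tau)\chi(-\tau)$, so $\hat\mu=0$. Q.E.D.

Let $\varphi(X)$ be square integrable and orthogonal to $\mathcal A_k$. Define the finite signed measure $\mu(A)=E[\varphi(X)1\{(U_1,\omega)\in A\}]$. Since $X$ is a function of $(U_1,\omega)$, it suffices to show that $\mu=0$. In an additive model, orthogonality gives

$$\int\prod_{j=2}^{k+1}F(s-V(z_j,\omega))\,d\mu(s,\omega)=0\tag{C.1}$$

for almost every $(z_2,\dots,z_{k+1})$. When $F$ and $V(\cdot,\omega)$ are continuous, (C.1) holds on all of $Z^k$, by G.1.

PROOF FOR EXAMPLE 1: The set $V(Z)$ is a nondegenerate interval, so (C.1) and Lemma 3(a) give $\mu=0$. Q.E.D.

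PROOF FOR EXAMPLE 2: Fix $x$ and vary $p$ in (C.1). By Lemma 3, the image of $\mu$ under $(s,\beta)\mapsto s-\beta'x$ is zero. Hence $\hat\mu(\tau,-\tau x)=0$ for all $\tau$. This holds for every $x\in O$ in case (a), and for almost every $x\in R^{K-1}$ in case (b).

In case (b), continuity of $\hat\mu$ gives $\hat\mu=0$. In case (a), the Cauchy–Schwarz inequality gives $\int\exp(\delta\|\beta\|/2)\,d|\mu|<\infty$, so $\hat\mu(\tau,\cdot)$ is real analytic. For $\tau\ne0$ it vanishes on an open set and hence everywhere. By continuity, $\hat\mu=0$. Q.E.D.

PROOF FOR EXAMPLE 3: Take $k=2$. Since $\beta$ is bounded, the left side of (C.1) is real analytic on $R^{2K}$, so it vanishes on all of $R^{2K}$. Changing the sign of $p$ if necessary, assume that $\beta_1>0$. Use the coordinates $\sigma=1/\beta_1$, $t=\sigma s$, and $\gamma=\sigma(\beta_2,\dots,\beta_K)$. For $z_j=(p_j,x)$,

$$F(s-\beta'z_j)=\Pr(t-\gamma'x-\sigma e_j\ge p_j).$$

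Thus, for each $x$, the image of $\mu\otimes F\otimes F$ under the map with coordinates $t-\gamma'x-\sigma e_j$, $j=2,3$, is zero. Its Fourier transform at $(\tau,\theta-\tau)$ gives

$$\int\chi(-\sigma\tau)\,\chi(-\sigma(\theta-\tau))\,d\lambda(\sigma)=0\quad\text{for all real }\tau.\tag{C.2}$$

Here $\lambda$ is the $\sigma$-marginal of the complex measure $\exp(i\theta(t-\gamma'x))\,d\mu$, and it has compact support in $(0,\infty)$. We show that $\lambda=0$ for every $(\theta,x)$. The Fourier transform of $\mu$ in the coordinates $(t,\gamma,\sigma)$ then vanishes on a dense set, and $\mu=0$.

In the normal case, (C.2) says that $\int\exp(-\sigma^2v)\,d\lambda(\sigma)=0$ for all $v\ge\theta^2/4$. Uniqueness of the Laplace transform gives $\lambda=0$.

In the Gumbel case, $\chi(\tau)=\Gamma(1-i\tau)$. With $\zeta=-i\tau$, (C.2) becomes

$$\int\Gamma(1-\sigma\zeta)\,\Gamma(1+i\sigma\theta+\sigma\zeta)\,d\lambda(\sigma)=0\quad\text{for imaginary }\zeta .$$

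Suppose that $\lambda\ne0$, and let $\bar\sigma$ be the largest point of its support. On the strip $-1/\bar\sigma<\operatorname{Re}\zeta<2/\bar\sigma$, the only possible pole of the integrand is $\zeta=1/\sigma$. The integrand can be written there as

$$\frac{\Gamma(2+i\sigma\theta)}{1-\sigma\zeta}+A(\sigma,\zeta),$$

where $A$ is jointly continuous, and analytic in $\zeta$.

Consider $\int\Gamma(2+i\sigma\theta)(1-\sigma\zeta)^{-1}d\lambda$. It is the Cauchy transform of the image of $\sigma^{-1}\Gamma(2+i\sigma\theta)\,d\lambda$ under $\sigma\mapsto1/\sigma$. By the identity theorem, it equals $-\int A\,d\lambda$ on the strip with the segment $[1/\bar\sigma,2/\bar\sigma)$ removed. It therefore extends analytically to the whole strip. By the Stieltjes inversion formula, that image measure vanishes on $(0,2/\bar\sigma)$. Since $\Gamma$ has no zeros, $\lambda$ vanishes on $(\bar\sigma/2,\infty)$, which contradicts the choice of $\bar\sigma$. Q.E.D.

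PROOF FOR EXAMPLE 4: Let $C_0$ be the space of continuous functions on $R\times\Omega$ that vanish at infinity. For bounded $f$, put

$$\Phi_f^V(s,\omega)=\int f(z)F(s-V(z,\omega))\,dG(z).$$

For $\psi$ in a countable dense subset of $C_0$ and $n\ge1$, let $O(\psi,n)$ be the set of $V$ such that $\sup|\Phi_f^V-\psi|<1/n$ for some $f$. This set is open, because $F$ is Lipschitz. If $V$ belongs to all these sets, then by (C.1) $\mu$ annihilates $C_0$, so $\mu=0$. By Baire's theorem, it suffices to show that each $O(\psi,n)$ is dense.

Every nonempty open subset of $C^r(Z\times\Omega)$ contains an infinitely differentiable $V$ such that $V(\cdot,\omega)$ is nonconstant for every $\omega$. To obtain one, add $N^{-r-1/2}\cos(Np)$ to a smooth function in the set. For large $N$, this term is small in $C^r$ and its derivative of order $r+1$ in $p$ is large. Fix such a $V$.

For smooth $w(z,\omega)$ vanishing when $z$ is near the boundary of $Z$, define

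$$\psi_w(s,\omega)=\int_ZF'(s-V(z,\omega))\,w(z,\omega)\,dz .$$

These functions form a linear subspace of $C_0$, and we claim that it is dense. Let a finite signed measure $\nu$ annihilate it. Write $\nu(ds,d\omega)=\nu_\omega(ds)\,\lambda(d\omega)$, where $\lambda$ is the marginal of $|\nu|$. Take $w$ of product form, and use a countable dense set of $z$ together with continuity. For $\lambda$-almost every $\omega$, we obtain

$$\int F'(s-V(z,\omega))\,d\nu_\omega(s)=0\quad\text{for all }z\in Z.$$

As $V(Z,\omega)$ is a nondegenerate interval, Lemma 3(a) gives $\nu_\omega=0$. Hence $\nu=0$, and the claim follows from the Hahn–Banach theorem.

Choose $w$ with $\sup|\psi_w-\psi|<1/n$. Let $\xi(z)$ be smooth, zero near the boundary of $Z$, and equal to 1 wherever $w\ne0$. Let $g$ be the density of $G$, and put

$$\varepsilon_N=N^{-r-1},\qquad V_N=V-\varepsilon_N\cos(Np)\,w,\qquad f_N=\frac{2\,\xi\cos(Np)}{\varepsilon_N\,g}.$$

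Then $V_N\to V$ in $C^r$, and each $f_N$ is bounded. All derivatives of $F$ are bounded, so Taylor's formula gives, uniformly in $(s,\omega)$,

$$\Phi_{f_N}^{V_N}=\frac2{\varepsilon_N}\int\xi\cos(Np)\,F(s-V)\,dz+\int(1+\cos2Np)\,w\,F'(s-V)\,dz+O(\varepsilon_N).$$

Integrating by parts $r+2$ times in $p$ shows that the first term is $O(1/N)$. One integration by parts shows that the second is $\psi_w+O(1/N)$. Thus $V_N\in O(\psi,n)$ for large $N$. Q.E.D.
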